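# A Short Proof of the Convex Decomposition of the Multiple Objective Median Problem with a Line Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

A line barrier with $N$ passages makes the Multiple Objective Median Problem nonconvex. Klamroth and Wiecek showed that its efficient solutions are nevertheless found among those of finitely many convex subproblems, and that its nondominated set can be recovered from theirs. We give a short, self-contained proof for any number of criteria with positive weights and distances derived from norms. The subproblems are indexed by the numbers of existing facilities that use each passage, and one exchange argument shows that they suffice. This replaces both the subdivision of the plane and the selection procedure of the original work. For $M$ existing facilities and $r$ distinct norms, at most $2\binom{M+N-1}{N-1}^r$ subproblems are needed, which is polynomial in $M$ when $N$ and $r$ are fixed.

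## 1 Introduction

A facility that serves both banks of a river can reach the far bank only over a bridge, and the best bridge for a given customer changes as the facility moves. Travel distances are then no longer convex functions of the location. Single objective location problems with barriers have been studied for a circle [6], for polygons [1], for the Manhattan metric [11] and for a line with passages [7]; see also the monograph [8]. A reduction to finitely many Weber problems is also used in [3] for rapid transit lines.

Klamroth and Wiecek [9, 10] introduced the *Multiple Objective Median Problem with a line barrier*,

$$\min_{X\in F}\ f(X)=[f_1(X),\dots,f_Q(X)],\qquad f_q(X)=\sum_{m\in\mathcal M}w_{q,m}\,d_{q,\mathcal B_L}(X,Ex_m). \tag{1}$$

Here $Ex_m$, $m\in\mathcal M$, are $M\ge1$ existing facilities and all weights $w_{q,m}$ are positive. Each $d_q$ is a metric derived from a norm, and $d_{q,\mathcal B_L}$ is the corresponding shortest path distance in the presence of the barrier $\mathcal B_L$.

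For $y,z\in\mathbb R^Q$ we write $y\leqq z$ if the inequality holds in every component. If also $y\ne z$, then $y$ *dominates* $z$. For $A\subseteq\mathbb R^Q$, let $\min A$ be the set of points of $A$ not dominated by a point of $A$. The *nondominated set* of (1) is $\mathcal Y_E=\min f(F)$, and the *efficient set* is $\mathcal X_E=f^{-1}(\mathcal Y_E)$.

The main theorem of [9], Theorem 3 there, describes these sets by means of convex subproblems. To reach it, each half-plane is subdivided into regions on which the optimal passages are constant, the objective is rewritten on each region, and the region constraint is relaxed. A second argument, given for two criteria with a common norm, selects polynomially many subproblems when the number of passages is fixed. It orders the passages along the line, sorts the facilities by differences of distances for each adjacent pair of passages, and enumerates thresholds in these orders. For its details, [9] refers to [7].

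We prove the decomposition and the bound together, without regions, orderings or thresholds. Among assignments that send the same number of facilities through each passage, the total distance from the new facility to the passages is the same. Hence a best one can be chosen once, for all locations and all weights.

Counting assignments by their class sizes is a known idea. Aurenhammer, Hoffmann and Aronov [2] relate power diagrams to least-squares assignments with prescribed cluster sizes. Dochtermann, Joswig and Sanyal [4, Theorem 2.9 and Corollary 2.10] show that the maximal cells of a tropical hyperplane arrangement are determined by such size vectors, and obtain the same binomial bound. Lemma 2 below is a version of their argument that allows ties. The observation that fixing the passages can only overestimate the objective comes from [7, 9], and the facts in Lemma 3 are standard (see e.g. [5]). Our contribution is the short derivation obtained by combining these ideas. None of these results is used without proof. All comparisons and statement numbers refer to the manuscript [9]; we have not consulted the full texts of [7, 8, 10].

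Section 2 proves the theorem and derives the hull property of [9]. Section 3 treats the construction and reduction of the list of subproblems for two criteria. Section 4 gives an example, and Section 5 concludes.

## 2 General Results

Let $L$ be a line with passages $P_n\in L$, $n\in\mathcal N=\{1,\dots,N\}$, $N\ge1$, and let $\mathcal B_L=L\setminus\{P_1,\dots,P_N\}$. The feasible region $F$ consists of the two closed half-planes $F^1,F^2$ bounded by $L$, joined only at the passages. Thus a point of $\mathcal B_L$ occurs twice in $F$, once on each bank. The distance $d_{q,\mathcal B_L}$ is the infimum of the $d_q$-lengths of polygonal paths that change sides only at passages.

Partition $\mathcal M$ into $\mathcal M^1$ and $\mathcal M^2$ so that $Ex_m\in F^i$ for $m\in\mathcal M^i$, and let $M^i=|\mathcal M^i|$. Throughout, $\{i,j\}=\{1,2\}$. Put

$$\ell_{q,m}(X,n):=d_q(X,P_n)+d_q(P_n,Ex_m).$$

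The following formula goes back to [7].

**Lemma 1** *For $X\in F^i$,*

$$d_{q,\mathcal B_L}(X,Ex_m)=\begin{cases}d_q(X,Ex_m)&\text{if } m\in\mathcal M^i,\\ \min_{n\in\mathcal N}\ell_{q,m}(X,n)&\text{if } m\in\mathcal M^j.\end{cases}$$

**Proof:** A path between the two half-planes contains a passage, so in both cases the right-hand side is a lower bound by the triangle inequality. As half-planes are convex, it is attained by one segment in the first case and by two in the second. □

A *routing* for $F^i$ is a map $\sigma:\mathcal M^j\to\mathcal N$. It is *$d_q$-shortest at $X$* if $\sigma(m)$ minimizes $\ell_{q,m}(X,\cdot)$ for every $m\in\mathcal M^j$. Each tuple $k=(\sigma_1,\dots,\sigma_Q)$ of routings defines a convex subproblem

$$(P^i_k)\qquad\min_{X\in F^i}\ h^i_k(X)=[h^i_{1,k}(X),\dots,h^i_{Q,k}(X)],$$

where

$$h^i_{q,k}(X):=\sum_{m\in\mathcal M^i}w_{q,m}\,d_q(X,Ex_m)+\sum_{m\in\mathcal M^j}w_{q,m}\,\ell_{q,m}(X,\sigma_q(m)).$$

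Up to an additive constant, $h^i_k$ is the objective of a median problem without a barrier, in which the far facilities have been moved to their passages. Let $\mathcal X^i_{E,k}$ and $\mathcal Y^i_{E,k}$ be the efficient and nondominated sets of $(P^i_k)$. By Lemma 1,

$$f(X)\leqq h^i_k(X)\qquad\text{for all }X\in F^i, \tag{2}$$

with equality if every $\sigma_q$ is $d_q$-shortest at $X$.

Call a list of subproblems *complete* if, for $i=1,2$ and every $X\in F^i$, it contains some $(P^i_k)$ with $h^i_k(X)=f(X)$. The relaxed subproblems in Theorem 3 of [9] form a complete list, since they consist of shortest routings chosen at every point.

To construct a short complete list, define the *load* $a(\sigma)$ and the *cost* $c_q(\sigma)$ of a routing by

$$a_n(\sigma):=|\sigma^{-1}(n)|\quad(n\in\mathcal N),\qquad c_q(\sigma):=\sum_{m\in\mathcal M^j}d_q(P_{\sigma(m)},Ex_m).$$

Neither involves the weights or the new location. Let $S^i_q$ contain, for each load, one routing of least cost $c_q$ with that load, ties being broken arbitrarily. The loads are the vectors of $N$ nonnegative integers with sum $M^j$, so

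$$|S^i_q|=\binom{M^j+N-1}{N-1}. \tag{3}$$

**Lemma 2** *For every $X\in F^i$, some routing in $S^i_q$ is $d_q$-shortest at $X$.*

**Proof:** Let $\tau$ be any routing that is $d_q$-shortest at $X$, and let $\sigma\in S^i_q$ have the same load $a$. Then

$$\sum_{m\in\mathcal M^j}\ell_{q,m}(X,\sigma(m))=\sum_{n}a_n\,d_q(X,P_n)+c_q(\sigma)\le\sum_{n}a_n\,d_q(X,P_n)+c_q(\tau)=\sum_{m\in\mathcal M^j}\ell_{q,m}(X,\tau(m)).$$

By the choice of $\tau$, each term of the first sum is at least the corresponding term of the last. Hence corresponding terms are equal, and $\sigma$ is $d_q$-shortest at $X$. □

We also need two elementary facts about dominance.

**Lemma 3**

*(a) If $A\subseteq Z\subseteq\mathbb R^Q$ and every $z\in Z$ satisfies $y\leqq z$ for some $y\in A$, then $\min A=\min Z$.*

*(b) If $D\subseteq\mathbb R^2$ is closed and $X\in D$, then there is an efficient solution $X'$ of $\min_D h^i_k$ with $h^i_k(X')\leqq h^i_k(X)$.*

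**Proof:** (a) By hypothesis, the points of $Z\setminus A$ are dominated by points of $A$, and a point dominated by a point of $Z$ is also dominated by a point of $A$.

(b) The components of $h^i_k$ are continuous and tend to infinity with $\|X\|$, so $\{Y\in D: h^i_k(Y)\leqq h^i_k(X)\}$ is nonempty and compact. Let $X'$ minimize the sum of the components on this set. A point of $D$ whose value dominated $h^i_k(X')$ would lie in the same set and have a smaller sum. □

Parts (i) and (ii) of the next result contain Theorem 3 of [9]. Part (iii) takes the place of the selection procedure.

**Theorem 1** *Consider problem (1) with positive weights and metrics $d_1,\dots,d_Q$ derived from norms. For every complete list of subproblems, with unions taken over the list,*

*(i)*
$$\mathcal X_E\subseteq\bigcup_{i,k}\mathcal X^i_{E,k},$$

*(ii)*
$$\mathcal Y_E=\min\bigcup_{i,k}\mathcal Y^i_{E,k}.$$

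*(iii) If there are $r$ distinct metrics among $d_1,\dots,d_Q$, then there is a complete list, whose routings do not depend on the weights, of length*

$$\binom{M^1+N-1}{N-1}^r+\binom{M^2+N-1}{N-1}^r .$$

**Proof:** Let $Z:=\bigcup_{i,k}h^i_k(F^i)$. Lemma 3(a) applies to $A=f(F)$, by completeness and (2). It also applies to $A=\bigcup_{i,k}\mathcal Y^i_{E,k}$, by Lemma 3(b) with $D=F^i$. Therefore

$$\mathcal Y_E=\min Z=\min\bigcup_{i,k}\mathcal Y^i_{E,k}, \tag{4}$$

which is (ii).

If $X\in\mathcal X_E$, choose $(P^i_k)$ in the list with $X\in F^i$ and $h^i_k(X)=f(X)$. By (4), no point of $Z$ dominates this vector. Hence $X\in\mathcal X^i_{E,k}$, which proves (i).

For (iii), choose one routing from $S^i_q$ for each distinct metric $d_q$, and use it in all criteria having that metric. List all such choices for $i=1,2$. The list is complete by Lemma 2 and the equality case of (2), and its length follows from (3). □

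The hull property of [9] is a consequence.

**Corollary 1** *Let $H^i\subseteq F^i$, $i=1,2$. Suppose that, for every $(P^i_k)$ in a complete list, the efficient set of the unconstrained problem $\min_{\mathbb R^2}h^i_k$ lies in $H^i$. Then $\mathcal X_E\subseteq H^1\cup H^2$.*

**Proof:** Let $X\in\mathcal X^i_{E,k}$. Lemma 3(b) with $D=\mathbb R^2$ gives an unconstrained efficient solution $X'\in H^i\subseteq F^i$ with $h^i_k(X')\leqq h^i_k(X)$. Equality holds because $X$ is efficient on $F^i$. So $X$ is also efficient on $\mathbb R^2$ and lies in $H^i$. Now apply Theorem 1(i). □

Theorem 2 of [9] assumes this hypothesis for one of three choices of $H^i$, each formed from the passages and the existing facilities in $F^i$. These are the convex hull, the smallest enclosing axis-parallel rectangle when $L$ is horizontal, and the smallest enclosing diagonal rectangle when $L$ is diagonal. In each case $H^i\subseteq F^i$, so Corollary 1 applies.

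## 3 The case of two criteria

Let $Q=2$ and $d_1=d_2=d$, as in Section 3 of [9]. Theorem 1(iii) then gives one subproblem for each side and each load, and thus at most $2\binom{M+N-1}{N-1}$ subproblems.

The routings can be found by a single recursion. Number the facilities in $\mathcal M^j$ as $1,\dots,M^j$. For a nonnegative integer vector $a$ with sum $t\le M^j$, let $G(a)$ be the least cost of routing the first $t$ facilities with load $a$. Distinguishing the passage used by facility $t$ gives

$$G(0)=0,\qquad G(a)=\min_{n:\,a_n>0}\big(G(a-e_n)+d(P_n,Ex_t)\big),$$

where $e_n$ is the $n$-th unit vector. There are $\binom{M^j+N}{N}$ vectors $a$, and backtracking from those with sum $M^j$ yields the routings. For fixed $N$ this takes $O(M^N)$ arithmetic operations and distance evaluations. This can exceed the time stated in [9] for the selection procedure, and we claim no gain in running time.

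The list may be shortened further by the test of [9]. Let $A^i_k$ and $B^i_k$ be the two lexicographic minima of $h^i_k(F^i)$, and let $C^i_k$ be the vector of the two individual minima. They exist by the compactness used in Lemma 3(b). Let

$$E:=\bigcup_{i,k}\Big(\overline{A^i_kB^i_k}+\mathbb R^2_{\geqq}\Big),$$

where the union is taken over a complete list.

**Corollary 2** *Delete from this list any subproblems whose points $C^i_k$ are dominated by points of $E$. Then $\mathcal Y_E$ is contained in the union of the nondominated sets of the remaining subproblems.*

**Proof:** Let $Z$ be as in (4). Since the subproblems are convex, every $e\in E$ satisfies $z\leqq e$ for some $z\in Z$. Every value $y$ of a deleted subproblem satisfies $C^i_k\leqq y$ and is therefore dominated by a point of $Z$. By (4), $y\notin\mathcal Y_E$, and the claim follows from Theorem 1(ii). □

The reduction procedure of [9] deletes a subproblem only if $C^i_k$ is dominated by a point of a lower envelope contained in $E$. Corollary 2 therefore gives Theorem 4 of [9].

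## 4 Example

We use the data of [9, Section 4]. The metric is $l_1$, the line is $y=5$, the passages are $P_1=(4,5)$ and $P_2=(9,5)$, and $F^1$ is the upper half-plane.

| Facility | Side | Weights | Distance to $P_1$ | Distance to $P_2$ |
|---|---|---|---|---|
| $Ex_1=(5,7)$ | $F^1$ | $(8,2)$ | 3 | 6 |
| $Ex_2=(10,8)$ | $F^1$ | $(5,6)$ | 9 | 4 |
| $Ex_3=(6,1)$ | $F^2$ | $(10,1)$ | 6 | 7 |
| $Ex_4=(8,4)$ | $F^2$ | $(7,4)$ | 5 | 2 |

Table 1: The existing facilities.

On each side the loads are $(0,2)$, $(1,1)$ and $(2,0)$, and only $(1,1)$ leaves a choice. For $F^1$, sending $Ex_3$ through $P_1$ and $Ex_4$ through $P_2$ costs 8, while the reverse costs 12. For $F^2$, sending $Ex_1$ through $P_1$ and $Ex_2$ through $P_2$ costs 7, while the reverse costs 15. These two comparisons produce the six subproblems in Table 2, which are the ones selected in [9].

| Side | Load | Weights at $P_1$ | Weights at $P_2$ | Additive constant |
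|---|---|---|---|---|
| $F^1$ | $(0,2)$ | $(0,0)$ | $(17,5)$ | $(84,15)$ |
| $F^1$ | $(1,1)$ | $(10,1)$ | $(7,4)$ | $(74,14)$ |
| $F^1$ | $(2,0)$ | $(17,5)$ | $(0,0)$ | $(95,26)$ |
| $F^2$ | $(0,2)$ | $(0,0)$ | $(13,8)$ | $(68,36)$ |
| $F^2$ | $(1,1)$ | $(8,2)$ | $(5,6)$ | $(44,30)$ |
| $F^2$ | $(2,0)$ | $(13,8)$ | $(0,0)$ | $(69,60)$ |

Table 2: The subproblems. Facilities on the same side as the new facility keep their weights.

## 5 Conclusions

The decomposition of Klamroth and Wiecek, together with a bound on the number of subproblems, follows from keeping one cheapest routing for each load. The exchange argument does not use the order of the passages or the fact that they are collinear. It needs no separate treatment of ties, and it covers any number of criteria with different norms.

The bound is polynomial in $M$ when $N$ and $r$ are fixed, and we do not claim that it is best possible. The convex subproblems must still be solved or approximated, for instance by the methods discussed in [9].
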